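\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\la}{\underline{\alpha}}
\newcommand{\ub}{\overline{b}}
\newcommand{\bias}{\varepsilon_{bias}}

\title{A short proof of safe exploration and convergence for\\
log barrier policy gradient under reach-avoid constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
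\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Ni and
Kamgarpour~\cite{NK}. The theorem states that, with high probability, a log
barrier policy gradient method learns a near-optimal policy under a reach-avoid
constraint while querying only feasible policies. The known proof treats safety
and convergence separately, and imports four lemmas on the log barrier. We show
that one elementary ascent inequality gives both conclusions. The algorithm, the
assumptions, the order of the batch size and the constants in the theorem are
unchanged. We also prove an explicit safety margin, and show by an example that
the larger margin claimed in an auxiliary lemma of~\cite{NK} can fail.
\end{abstract}

\section{Introduction}
A controller that is tuned on a physical system has to respect the system's
specification while it is being tuned. A common specification is reach-avoid:
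with a prescribed probability, the state must enter a goal set before it leaves
a safe set. By adding a three-valued variable to the state, one can write the
optimal control problem under this specification as a constrained Markov
decision process (CMDP)~\cite{Schmid}.

Log barrier methods suit this task because their iterates stay strictly
feasible. Hinder and Ye~\cite{HY} analyzed gradient steps on the barrier through
a local smoothness constant. Usmanova et al.~\cite{UKK,UAKK} extended the
analysis to noisy measurements. With noise, one must also show that the iterates
keep a margin from the boundary, and these works do so in a separate computation
that examines the update near the boundary. The method was carried over to
discounted CMDPs in~\cite{NKsafe}, and has recently been used for learning from
human feedback~\cite{Chen}.

For the reach-avoid problem, Ni and Kamgarpour~\cite[Theorem 4.6]{NK} showed
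that the method explores safely and finds an
$\tilde{\mathcal O}(\varepsilon)$-optimal policy, up to the transfer error of
the policy class, from $\tilde{\mathcal O}(\varepsilon^{-6})$ trajectories.
However, the complete argument is long. It takes from
\cite[Lemmas 1, 2, 5 and 6]{UAKK} a gradient error bound, the local smoothness
of the barrier, a lower bound on the stepsize and the margin. It then unrolls a
recursion for the reward gap and estimates four remainder terms.

In this paper, we replace the four imported lemmas by one lemma about a single
update. Our contributions are the following.
\begin{enumerate}
\item We prove that each update increases the barrier, using only Taylor's
theorem for the value functions and $\ln(1+x)\ge x-x^2$. No smoothness property
of the barrier is needed.
\item We observe that this inequality already implies the margin. If an update
lowers the constraint value, the whole increase of the barrier comes from the
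reward. The reward is Lipschitz, so the barrier gradient is bounded, and this
cannot happen near the boundary (see Lemma~\ref{lem:step}).
\item We observe that the barrier gap, shifted by a constant, contracts at every
update. This gives the convergence rate with no remainder terms to sum (see
Theorem~\ref{thm:main}).
\end{enumerate}
Beyond textbook facts, the proof quotes only Hoeffding's inequality for vectors.
The derivative bounds and the gradient dominance inequality are those
of~\cite{NK,NKsafe}. We claim no novelty for them, and we prove them in full.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:method}
describes the algorithm, states the theorem and explains its proof.
Section~\ref{sec:conclusion} concludes, and Appendix~\ref{sec:proofs} contains
all proofs.

\subsection{Notation}
We write $[j]:=\{0,\dots,j\}$. The symbol $\|\cdot\|$ stands for the Euclidean
norm or the induced matrix norm, $F^\dagger$ for the Moore--Penrose inverse of
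$F$, and $\mathbf 1$ for an indicator. Gradients are taken in the policy
parameter, and $\tilde{\mathcal O}$ hides logarithmic factors.

\section{Problem formulation}\label{sec:problem}
We work in the setting of~\cite{NK}. A Markov decision process has Borel state
and action spaces, a horizon $H\ge1$, a fixed initial state $s_0$ and an unknown
transition kernel. The stage rewards $r_t(s,a)$, $t\in[H-1]$, and the terminal
reward $r_H(s)$ take values in $[0,1]$.

Let $\K$ be the safe set and $\G\subset\K$ the goal set. Put $y_t=1$ if
$s_0,\dots,s_t$ all lie in $\K\setminus\G$. Otherwise, put $y_t=2$ if the first
state outside $\K\setminus\G$ lies in $\G$, and $y_t=0$ if it does not. Then
$\ts_t:=(s_t,y_t)$ is a controlled Markov process, and the reach-avoid property
holds exactly when $y_H=2$. For $t\in[H]$, define the returns
\[
Z_{r,t}:=\sum_{j=t}^{H-1}r_j(s_j,a_j)+r_H(s_H),\qquad
Z_{c,t}:=\mathbf 1_{y_H=2}.
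\]

\begin{prob}\label{prob}
Given $\delta\in[0,1)$, maximize $\E^{\tpi}[Z_{r,0}]$ over policies $\tpi$ on
the augmented state space, subject to $\E^{\tpi}[Z_{c,0}]\ge\delta$.
\end{prob}

We search over Markov policies indexed by
$\theta=(\theta_0,\dots,\theta_{H-1})\in\R^d$. They have positive densities
$\tpi_t^{\theta_t}(a|\ts)$, with respect to a fixed measure, that are twice
differentiable in $\theta_t$. For $k\in\{r,c\}$, let
\[
V_k(\theta):=\E^\theta[Z_{k,0}],\qquad
\alpha(\theta):=V_c(\theta)-\delta,\qquad
\Theta:=\{\theta\mid\alpha(\theta)\ge0\}.
\]
Thus $V_k(\theta)$ is the quantity $V^\theta_{k,0}(\ts_0)$ of~\cite{NK}. We call
$\alpha(\theta)$ the slack.

\begin{assumption}\label{as:slater}
The action space is compact, and the transition kernel and the stage rewards
depend continuously on the action. The initial parameter satisfies
$\alpha(\theta(0))\ge\nu_s>0$.
\end{assumption}

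As in the proof in~\cite{NK}, the strictly feasible policy is the one from which
the algorithm starts. Compactness and continuity serve in~\cite{NK} to provide
an optimal Markov policy $\tpi^*$ for Problem~\ref{prob}. We write
$V_k^*:=\E^{\tpi^*}[Z_{k,0}]$. Our proof uses only that $\tpi^*$ is a policy
with $V_c^*\ge\delta$ and $V_r^*\ge V_r(\theta(0))$.

\section{Log barrier policy gradient approach}\label{sec:method}
For $\eta>0$ and $\alpha(\theta)>0$, the log barrier and its gradient are
\[
B(\theta):=V_r(\theta)+\eta\ln\alpha(\theta),\qquad
\nabla B(\theta)=\nabla V_r(\theta)+\frac{\eta}{\alpha(\theta)}\nabla V_c(\theta).
\]

\subsection{Estimating the log barrier gradient}
Let $\psi_t:=\nabla_{\theta_t}\ln\tpi_t^{\theta_t}(a_t|\ts_t)$ and
$G_k:=(\psi_tZ_{k,t})_{t\in[H-1]}\in\R^d$. A batch consists of $n$ independent
trajectories generated with parameter $\theta$. We denote the batch averages of
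$Z_{c,0}$ and $G_k$ by $\hat V_c$ and $\hat\nabla V_k$, and estimate
$\nabla B(\theta)$ by
\begin{equation}\label{eq:g}
g:=\hat\nabla V_r+\frac{\eta}{\hat\alpha}\hat\nabla V_c,\qquad
\hat\alpha:=\hat V_c-\delta.
\end{equation}

\begin{assumption}\label{as:smooth}
For every $\theta\in\Theta$, $t\in[H-1]$ and $(\ts,a)$,
\[
\|\nabla_{\theta_t}\ln\tpi_t^{\theta_t}(a|\ts)\|\le M_g,\qquad
\|\nabla^2_{\theta_t}\ln\tpi_t^{\theta_t}(a|\ts)\|\le M_h.
\]
\end{assumption}

The constants of~\cite{NK} are
\[
L_c:=H^{1/2}M_g,\qquad L_r:=HL_c,\qquad M_c:=M_h+L_c^2,\qquad M_r:=HM_c.
\]
Let $V^\theta_{k,t}(\ts)$ and $Q^\theta_{k,t}(\ts,a)$ be the expectations of
$Z_{k,t}$ under $\theta$ when the process starts at time $t$ from $\ts$ and from
$(\ts,a)$, respectively. The advantage is
$A_{k,t}:=Q^\theta_{k,t}(\ts_t,a_t)-V^\theta_{k,t}(\ts_t)$.

\begin{proposition}\label{prop}
Let Assumption~\ref{as:smooth} hold. The slack is continuous on $\R^d$, and the
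following hold for $k\in\{r,c\}$ at every $\theta$ with $\alpha(\theta)>0$.
\begin{enumerate}
\item $\|\nabla V_k\|\le L_k$, $\|\nabla^2V_k\|\le M_k$ and
$\|\nabla V_c\|\le L_cV_c$.
\item $\nabla_{\theta_t}V_k=\E^\theta[\psi_tZ_{k,t}]=\E^\theta[\psi_tA_{k,t}]$.
\item If $\xi>0$, $\beta\in(0,1)$ and $n\ge48\xi^{-2}\ln(2/\beta)$, then with
probability at least $1-\beta$,
\begin{equation}\label{eq:accurate}
|\hat V_c-V_c|\le\xi,\qquad
\|\hat\nabla V_c-\nabla V_c\|\le\xi L_c,\qquad
\|\hat\nabla V_r-\nabla V_r\|\le\xi L_r.
\end{equation}
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{sec:proof-prop}.

\subsection{Learning algorithm}
The stepsize is the one used in~\cite{NK}, which comes from~\cite{UAKK}. With
$u:=g/\|g\|$, set
\begin{equation}\label{eq:conf}
\la:=\hat\alpha-\sqrt{\frac{\ln(2/\beta)}{2n}},\qquad
\ub:=|\langle\hat\nabla V_c,u\rangle|+L_c\sqrt{\frac{8\ln(e^{1/4}/\beta)}{n}},
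\end{equation}
and
\begin{equation}\label{eq:step}
\hat M:=M_r+\frac{10M_c\eta}{\la}+\frac{8\eta\,\ub^2}{\la^2},\qquad
R:=\frac{\la}{\sqrt{M_c\la}+2\ub},\qquad
\gamma:=\min\Bigl\{\frac1{\hat M},\frac R{\|g\|}\Bigr\}.
\end{equation}
The proof will show that $\la>0$ on the event of Theorem~\ref{thm:main}, so
these quantities are well defined there.

\begin{algorithm}[ht]
\caption{Log barrier policy gradient~\cite{NK}}\label{alg}
\begin{algorithmic}[1]
\For{$i=0,\dots,I-1$}
\State Draw a new batch at $\theta(i)$ and form $g(i)$ by \eqref{eq:g}.
\State If $\|g(i)\|\le\eta/2$, stop and output $\theta(\mathrm{out}):=\theta(i)$.
\State Set $\theta(i+1):=\theta(i)+\gamma(i)g(i)$, with $\gamma(i)$ from
\eqref{eq:step}.
\EndFor
\State Output $\theta(\mathrm{out}):=\theta(I)$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
Two more assumptions are made in~\cite{NK}. The first is an extended
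Mangasarian--Fromovitz constraint qualification (MFCQ).

\begin{assumption}[Extended MFCQ]\label{as:mfcq}
There are $p,\ell>0$ such that $\|\nabla V_c(\theta)\|\ge\ell$ whenever
$0<\alpha(\theta)\le p$.
\end{assumption}

By Proposition~\ref{prop}, $\ell\le L_c$ unless the assumption is vacuous. In
the vacuous case $\ell$ is arbitrary, and we take $\ell\le L_c$ as well.

\begin{assumption}[Relaxed Fisher non-degeneracy]\label{as:fisher}
There is $\mu_F>0$ such that, for all $\theta\in\Theta$ and $t\in[H-1]$, every
non-zero eigenvalue of $F_t^\theta:=\E^\theta[\psi_t\psi_t^T]$ is at least
$\mu_F$.
\end{assumption}

Let $\mu_{k,t}:=(F_t^\theta)^\dagger\E^\theta[\psi_tA_{k,t}]$. The transfer
error of the policy class is
\[
\bias:=\sup\bigl\{\E^{\tpi^*}[(A_{k,t}-\mu_{k,t}^T\psi_t)^2]\bigm|
\theta\in\Theta,\ t\in[H-1],\ k\in\{r,c\}\bigr\}.
\]
Here $A_{k,t}$ and $\psi_t$ are computed for the parameter $\theta$, and
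evaluated along a trajectory of $\tpi^*$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:slater}, \ref{as:smooth}, \ref{as:mfcq} and
\ref{as:fisher} hold, and put
\[
c:=\frac{\ell}{24L_c},\qquad c_0:=\frac{\ell}{18L_r},\qquad
C:=\frac{c}{2L_r^2(1+\frac1c)
\max\Bigl\{4+\frac{5M_rc}{L_r^2},\,1+\sqrt{\frac{M_rc\eta}{4L_r^2}}\Bigr\}}.
\]
Let $\beta\in(0,1)$, and suppose that
\[
\eta\le\min\Bigl\{p,\nu_s,\Bigl(\frac{8H^{1/2}M_g}{C\mu_F}\Bigr)^{1/2}\Bigr\},
\qquad n\ge\frac{48}{\xi^2}\ln\frac2\beta,\quad\text{where }
\xi:=\frac{(c_0\eta)^2}{40(1+L_r)}.
\]
Then, with probability at least $1-I\beta$, Algorithm~\ref{alg} has both of the
following properties.
\begin{enumerate}
\item Every iterate satisfies $V_c(\theta(i))\ge c\eta$ and
$V_c(\theta(i))\ge\delta+c_0\eta$.
\item The output satisfies
\begin{align*}
V_r^*-V_r(\theta(\mathrm{out}))\le{}&
\Bigl(1-\frac{C\mu_F\eta^2}{8H^{1/2}M_g}\Bigr)^{I}
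\bigl(V_r^*-V_r(\theta(0))\bigr)\\
&+\Bigl(1+\frac1{c_0}\Bigr)H\sqrt{\bias}
+\eta\Bigl(1+\frac{L_c}{\mu_F}+\ln\frac1{c_0\eta}\Bigr).
\end{align*}
\end{enumerate}
\end{theorem}

The required batch size is $\mathcal O(\eta^{-4}\ln\frac1\beta)$, and the last
line is $\mathcal O(\sqrt{\bias})+\tilde{\mathcal O}(\eta)$. Hence
Theorem~\ref{thm:main} contains \cite[Theorem 4.6]{NK}, with the same $c$ and
$C$. The choice $\eta=\varepsilon$ and $I=\tilde{\mathcal O}(\varepsilon^{-2})$
uses $\tilde{\mathcal O}(\varepsilon^{-6})$ trajectories in total.

The proof, given in Appendix~\ref{sec:proof-main}, rests on the fact that an
update of length $h$ raises $B$ by at least $h\|g\|/4$. The reward can account
for at most $hL_r$ of this gain, so the slack can fall only if $\|g\|\le4L_r$.
By Assumption~\ref{as:mfcq}, this requires a slack of at least $3c_0\eta$. An
update retains at least a third of the slack, and the margin follows. Gradient
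dominance then turns the same gain into a contraction.

\paragraph{Discussion.}
Point 1 of \cite[Theorem 4.6]{NK} is the bound $V_c\ge c\eta$. Safe exploration
concerns $V_c-\delta$, which is why we also prove $V_c-\delta\ge c_0\eta$. The
auxiliary result \cite[Lemma A.1]{NK} asserts the latter bound with $c$ in place
of $c_0=4c/(3H)$. That assertion is true when the total reward is at most $1$.
In this case $\|\nabla V_r\|\le L_c$, and Step 2 in the proof of
Lemma~\ref{lem:step} applies with $L_c$ in place of $L_r$. It is false in
general, because the reward can pull toward the boundary $H$ times as strongly.

\begin{example}\label{ex}
There are three actions $j\in[2]$. From the initial state, action $0$ leads to
an absorbing goal state, and the other two lead to an absorbing unsafe state.
The stage and terminal rewards are $1$ in the unsafe state and $0$ elsewhere.
Take $H=40000$, $\delta=1/3$, $\theta_t(0)=\pi/3$ and
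\[
\tpi_t^{\theta_t}(j|\ts)=\tfrac16\bigl(2+\cos(\theta_t-2\pi j/3)\bigr).
\]
All the assumptions hold. For any $\eta$ and $n$ allowed by
Theorem~\ref{thm:main} and any $I>16H/(C\eta^3)$, we have
$V_c(\theta(\mathrm{out}))-\delta<c\eta$ with probability at least $1-I\beta$.
\end{example}
The example is checked in Appendix~\ref{sec:proof-ex}. It plays no part in the
proof of the theorem.

\section{Conclusions and future directions}\label{sec:conclusion}
We derived both guarantees of~\cite{NK} from a single ascent inequality for the
log barrier. The step from ascent to the margin uses that there is only one
constraint. With several constraints, as in~\cite{UAKK,NKsafe}, the same
reasoning controls only the product of all the slacks. It would be useful to
find an equally short argument for that case.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop}}\label{sec:proof-prop}
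Points 1 and 2 are the usual likelihood ratio computation. For Point 3 we use
Hoeffding's inequality for vectors \cite[Theorem 3.5]{Pinelis}: if
$Y_1,\dots,Y_n$ are independent, mean-zero vectors in a Euclidean space and
$\|Y_j\|\le b$, then
$\PP(\|\frac1n\sum_jY_j\|\ge\xi)\le2\exp(-n\xi^2/(2b^2))$.

\begin{proof}
A trajectory has density $q_\theta=\prod_t\tpi_t^{\theta_t}(a_t|\ts_t)$ with
respect to a measure that does not depend on $\theta$. So $\alpha$ is
continuous, by Scheff\'e's lemma. On the open set $\{\alpha>0\}$, the score
$S:=\nabla\ln q_\theta=(\psi_t)_t$ satisfies $\|S\|\le L_c$, and the
block-diagonal matrix $\nabla S$ satisfies $\|\nabla S\|\le M_h$. Near any point
of this set, $q_\theta$ and its first two derivatives are therefore dominated by
a multiple of one density. We may differentiate under the integral, and for any
constant $w$,
\[
\nabla V_k=\E^\theta[(Z_{k,0}-w)S],\qquad
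\nabla^2V_k=\E^\theta[(Z_{k,0}-w)(SS^T+\nabla S)].
\]
Point 1 follows from $0\le Z_{c,0}\le1$ with $w=0$, and from $|Z_{r,0}-1|\le H$
with $w=1$.

Differentiating $\int\tpi_t^{\theta_t}(a|\ts)\,da=1$ shows that $\psi_t$ has
mean zero given the history up to $\ts_t$. In $\E^\theta[\psi_tZ_{k,0}]$ we may
thus drop the rewards collected before time $t$, and we may also subtract
$V^\theta_{k,t}(\ts_t)$. Conditioning on $(\ts_t,a_t)$ then gives Point 2.

The vector $X:=(Z_{c,0},\,G_c/L_c,\,G_r/L_r)$ satisfies $\|X\|^2\le1+1+4$,
because $Z_{r,t}\le2H$. By Point 2, its mean is
$(V_c,\,\nabla V_c/L_c,\,\nabla V_r/L_r)$. Hoeffding's inequality for $X-\E X$,
with $b^2=24$, gives Point 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
We assume the hypotheses of the theorem throughout, and put
\[
m:=c_0\eta,\qquad \kappa:=L_c/\mu_F,\qquad \rho:=C\eta^2/(8\kappa).
\]
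The hypotheses give $\rho\le1$, $18m\le\eta\le1$ and $\xi\le m/40$. Keeping only
the first entry of the maximum in $C$, we also have
\begin{equation}\label{eq:C}
\frac1C\ge(1+c)\Bigl(\frac{10M_r}{c}+\frac{8L_r^2}{c^2}\Bigr)
\ge M_r+\frac{10M_r}{c}+\frac{8L_r^2}{c^2}.
\end{equation}

We begin with a single update. In Step 1, the continuity argument is as
in~\cite{HY}, and a quadratic lower bound on the logarithm is a classical tool
for interior-point methods~\cite{Karmarkar}. The idea that a small slack cannot
decrease is from~\cite{UKK,UAKK}. Our point in Step 2 is that this follows from
the ascent inequality.

\begin{lemma}\label{lem:step}
Suppose that $\alpha(\theta)\ge m$ and that the batch at $\theta$ satisfies
\eqref{eq:accurate}. Then $\|g-\nabla B(\theta)\|\le\eta/8$. If moreover
$\|g\|>\eta/2$, then $\theta^+:=\theta+\gamma g$ satisfies
\[
\alpha(\theta^+)\ge m,\qquad B(\theta^+)-B(\theta)\ge\frac{C\eta^2}{8}\|g\|.
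\]
\end{lemma}

\begin{proof}
Functions without an argument are evaluated at $\theta$, and
$\lambda:=\eta/\alpha$. Since $\hat\alpha\ge m/2$,
\[
\|g-\nabla B\|\le\xi L_r+\frac{\eta\xi L_c}{\hat\alpha}
+\frac{\eta\xi L_c}{\alpha\hat\alpha}
\le\frac{5\eta\xi L_r}{m^2}\le\frac\eta8.
\]
Now let $\|g\|>\eta/2$, so that $\|g-\nabla B\|\le\|g\|/4$. By the choice of
$n$, both square roots in \eqref{eq:conf} are at most $\xi$. Hence
\begin{equation}\label{eq:close}
|\la-\alpha|\le2\xi\le\tfrac18\alpha,\qquad
|\langle\nabla V_c,u\rangle|-\xi L_c\le\ub\le\tfrac76L_c.
\end{equation}
From $\lambda\le2\eta/\la$ and $R^{-2}\le2M_c/\la+8\ub^2/\la^2$, we get
\begin{equation}\label{eq:M}
M_r+\lambda M_c+\eta/R^2\le\hat M.
\end{equation}
The update is $\theta^+=\theta+hu$, where $h:=\min\{\|g\|/\hat M,R\}$.

\medskip\noindent\textbf{Step 1: ascent.}
Since $R\le\sqrt{\la/M_c}$, $L_c^2\le M_c$ and $\la\le1$, we have
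$M_cR\le\sqrt{M_c\la}$ and $L_cR\le1$. Let $z\in(0,h]$ be such that the slack is
positive on the segment $[\theta,\theta+zu)$. Taylor's theorem and
\eqref{eq:close} give
\[
|\alpha(\theta+zu)-\alpha|
\le z\bigl(\ub+\tfrac12\sqrt{M_c\la}+\xi L_c\bigr)
\le\frac zR\Bigl(\frac{\la}2+\xi\Bigr)\le\frac{2z}{3R}\,\alpha<\alpha.
\]
So the slack has no first zero on $[\theta,\theta^+]$, and
Proposition~\ref{prop} applies on this whole segment. Taking $z=h$, we see that
$x:=(\alpha(\theta^+)-\alpha)/\alpha$ satisfies
$|x|\le\frac{2h}{3R}\le\frac23$. In particular, $\alpha(\theta^+)\ge\alpha/3$
and $\ln(1+x)\ge x-x^2$.\footnote{The function $\ln(1+x)-x+x^2$ has derivative
$x(1+2x)/(1+x)$. Its minimum over $x\ge-2/3$ is thus attained at $-2/3$ or at
$0$, where its values are $10/9-\ln3>0$ and $0$.}
The function $V_r+\lambda V_c$, with $\lambda$ held fixed, has gradient
$\nabla B$ at $\theta$. Taylor's theorem for this function and \eqref{eq:M}
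yield
\begin{align}
B(\theta^+)-B
&\ge\bigl(V_r(\theta^+)-V_r\bigr)+\lambda\bigl(V_c(\theta^+)-V_c\bigr)-\eta x^2
\notag\\
&\ge h\langle\nabla B,u\rangle
-\frac{h^2}2\Bigl(M_r+\lambda M_c+\frac\eta{R^2}\Bigr)
\ge\frac34h\|g\|-\frac12h^2\hat M\ge\frac14h\|g\|.\label{eq:ascent}
\end{align}

\medskip\noindent\textbf{Step 2: margin.}
If $\alpha(\theta^+)\ge\alpha$, then $\alpha(\theta^+)\ge m$. Otherwise,
\eqref{eq:ascent} gives $h\|g\|/4\le V_r(\theta^+)-V_r\le hL_r$, and so
\[
\frac\eta\alpha\|\nabla V_c\|\le\|\nabla B\|+\|\nabla V_r\|
\le\tfrac54\|g\|+L_r\le6L_r.
\]
By Assumption~\ref{as:mfcq}, either $\alpha\ge\eta\ell/(6L_r)=3m$ or
$\alpha>p\ge\eta\ge3m$. In both cases $\alpha(\theta^+)\ge\alpha/3\ge m$.

\medskip\noindent\textbf{Step 3: the constant.}
By \eqref{eq:close}, $\la\ge\frac78m=\frac76c\eta/H$. Thus
$M_c\eta/\la\le M_r/c$ and $\eta\ub/\la\le L_r/c$, and \eqref{eq:C} gives
$\eta\hat M\le1/C$. In the same way, \eqref{eq:g} gives
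$\|g\|\le\frac76L_r+L_r/c\le2L_r/c\le C^{-1/2}$. By \eqref{eq:M},
\[
R\ge(\eta/\hat M)^{1/2}\ge\eta\,C^{1/2}\ge C\eta\|g\|.
\]
Therefore $h\ge C\eta\|g\|\ge C\eta^2/2$, and \eqref{eq:ascent} completes the
proof.
\end{proof}

The second ingredient is the gradient dominance inequality of~\cite{NK,NKsafe}.
It combines the performance difference identity~\cite{KL} with the transfer
error of~\cite{Agarwal}.

\begin{lemma}\label{lem:dom}
If $\alpha(\theta)>0$ and $\lambda:=\eta/\alpha(\theta)$, then
\[
V_r^*-V_r(\theta)\le\kappa\|\nabla B(\theta)\|+\eta+(1+\lambda)H\sqrt{\bias}.
\]
\end{lemma}

\begin{proof}
Under any policy, $A_{k,t}$ is the conditional expectation, given $(\ts_t,a_t)$,
of
\[
Z_{k,t}-Z_{k,t+1}+V^\theta_{k,t+1}(\ts_{t+1})-V^\theta_{k,t}(\ts_t).
\]
Since $V^\theta_{k,H}(\ts_H)=Z_{k,H}$, summing over $t\in[H-1]$ gives
$\sum_t\E^{\tpi^*}[A_{k,t}]=V_k^*-V_k(\theta)$. By Point 2 of
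Proposition~\ref{prop},
$\mu_{r,t}+\lambda\mu_{c,t}=(F_t^\theta)^\dagger\nabla_{\theta_t}B$. Also,
$V_c^*\ge\delta$ gives $\lambda(V_c^*-V_c(\theta))\ge-\eta$. By the definition
of $\bias$ and Jensen's inequality,
\[
V_r^*-V_r(\theta)-\eta\le\sum_t\E^{\tpi^*}[A_{r,t}+\lambda A_{c,t}]
\le\sum_t\E^{\tpi^*}[\psi_t]^T(F_t^\theta)^\dagger\nabla_{\theta_t}B
+(1+\lambda)H\sqrt{\bias}.
\]
The last sum is at most
$(M_g/\mu_F)\sum_t\|\nabla_{\theta_t}B\|\le\kappa\|\nabla B\|$, by
Assumptions~\ref{as:smooth} and~\ref{as:fisher} and the Cauchy--Schwarz
inequality.
\end{proof}

It remains to apply Polyak's contraction argument~\cite{Polyak} to a shifted
barrier gap.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\alpha(\theta(0))\ge\nu_s\ge m$. If all earlier batches satisfy
\eqref{eq:accurate}, then $\alpha(\theta(i))\ge m$ by Lemma~\ref{lem:step}. By
Proposition~\ref{prop}, batch $i$ is therefore the first to violate
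\eqref{eq:accurate} with probability at most $\beta$. So, with probability at
least $1-I\beta$, every batch drawn satisfies \eqref{eq:accurate} and every
iterate has slack at least $m=c_0\eta$. We work on this event.

If an iterate has slack at most $p$, then $\ell\le\|\nabla V_c\|\le L_cV_c$.
Otherwise $V_c>p\ge\eta$. In both cases $V_c\ge c\eta$, which completes Point 1.

For Point 2, let $\Delta_i:=V_r^*-V_r(\theta(i))$ and
$E:=\eta+\kappa\eta/8+(1+1/c_0)H\sqrt{\bias}$. Lemmas~\ref{lem:step}
and~\ref{lem:dom} give
\begin{equation}\label{eq:dom}
\Delta_i-E\le\kappa\|g(i)\|
\end{equation}
whenever $g(i)$ is computed. If the algorithm stops at some $i<I$, then
$\Delta_i\le E+\kappa\eta/2$. This implies Point 2, since
$(1-\rho)^I\Delta_0\ge0$. Otherwise, define
\[
D_i:=V_r^*-E+\eta\ln m-B(\theta(i))
=\Delta_i-E-\eta\ln\frac{\alpha(\theta(i))}{m}\le\Delta_i-E.
\]
By Lemma~\ref{lem:step} and \eqref{eq:dom},
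\[
D_{i+1}\le D_i-\rho\kappa\|g(i)\|\le(1-\rho)D_i.
\]
Since $\rho\le1$, $D_0\le\Delta_0$ and $\alpha(\theta(I))\le1$, we conclude that
\[
\Delta_I\le(1-\rho)^I\Delta_0+E+\eta\ln(1/m).\qedhere
\]
\end{proof}

\subsection{Verification of Example~\ref{ex}}\label{sec:proof-ex}
Here $\alpha(\theta)=\frac16\cos\theta_0$ and $V_r=H(\frac23-\alpha)$.
Assumption~\ref{as:smooth} holds with $M_g=M_h=1$. Since
$F_t^\theta\ge\frac1{18}\sum_j\sin^2(\theta_t-2\pi j/3)=\frac1{12}$,
Assumption~\ref{as:fisher} holds with $\mu_F=\frac1{12}$.
Assumptions~\ref{as:slater} and~\ref{as:mfcq} hold with $\nu_s=p=\frac1{12}$ and
$\ell=\frac17<\frac{\sqrt3}{12}$. Thus $c=1/(168\sqrt H)=1/33600$.

Work on the event used in the proof of Theorem~\ref{thm:main}. Each update raises
$B$ by at least $C\eta^3/16$, while $B(\theta(0))\ge0$ and $B\le H$. So the
algorithm stops before iteration $I$, and $\|\nabla B\|\le5\eta/8$ at the
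output. As a function of the slack, $B=H(\frac23-\alpha)+\eta\ln\alpha$ is
strictly decreasing for $\alpha\ge\frac1{12}=\alpha(\theta(0))$. Hence every
iterate has $\alpha\le\frac1{12}$, and so $\|\nabla V_c\|\ge\frac17$. From
$\nabla B=(\eta/\alpha-H)\nabla V_c$ we get $|\eta/\alpha-H|\le35\eta/8<1$ at the
output. Therefore $\alpha(\theta(\mathrm{out}))\le\eta/(H-1)<c\eta$.\qed

\end{document}
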